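# On Hölder rates for the modified Landweber iteration: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Egger's theorem that the modified Landweber iteration, stopped a-priori, converges at the optimal rate under a Hölder source condition with exponent $0<\mu\le 1/2$. As in the original argument, the operator satisfies the tangential cone condition with $\eta\le1/4$ and is scaled so that $\|F'\|\le1$, and the parameters obey $0<\alpha_n\le1/8$ and $\alpha_{n+1}\ge(1-\alpha_n)\alpha_n$. No approximate source conditions are needed. The induction step reduces to the sign of one quadratic form, which is the same for every $\mu$. We also treat the projected iteration, and smooth solutions of problems with Lipschitz continuous derivative.

## 1 Introduction

This note is concerned with ill-posed equations

$$F(x)=y^\delta,$$

in which $F$ is a nonlinear map between Hilbert spaces and $y^\delta$ is a noisy measurement of $F(x^\dagger)$. Error bounds for iterative methods require a source condition on $x^\dagger$ and some control of the nonlinearity of $F$.

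For Landweber iteration, the classical analysis [5] obtains convergence from the tangential cone condition, but uses range invariance of the derivatives to obtain rates; see also [7]. Scherzer [10] added a term that pulls the iterates towards the initial guess, and proved rates for smooth solutions without range invariance. Egger [3, Theorem 4.6] then showed that, for this modified iteration, the tangential cone condition suffices for the optimal Hölder rates with $0<\mu\le1/2$. Our aim is a simpler proof of this theorem.

The proof in [3] has three stages. An induction first gives an error bound under approximate source conditions, in the spirit of [2, 6]. A spectral cut-off then turns the Hölder condition into a family of such conditions. Finally, the cut-off level is matched to the noise.

A second approach expresses smoothness by a variational inequality. It was used in Banach spaces by Kaltenbacher [8] for the modified Landweber iteration, and by Kaltenbacher and Tomba [9] for a Newton–Landweber method. The inequality bounds the source term by a product of powers of the error and the residual. In [9], this product is split by an inequality of Young type. That leaves a recursion containing a fractional power of the residual, which is closed under smallness assumptions.

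We keep the induction on an error bound from [10, 3], and the product form of the source condition from [8, 9]. The simplification is that the product need not be split. Once the induction hypothesis is inserted, its two factors, properly scaled, have a common upper bound that is affine in the residual norm. Their exponents add up to one, so $\mu$ disappears and only a quadratic form with numerical coefficients remains. We thus need no decomposition of the solution, cut-off parameter, intermediate convergence theorem, or Young inequality. The source element may be of any size.

The note is organized as follows. Section 2 fixes the assumptions, and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 apply the same computation to smooth solutions and to convex constraints. We close with a brief discussion.

## 2 Assumptions and preliminaries

Let $X$ and $Y$ be real Hilbert spaces, let $F:X\to Y$ be continuously differentiable, and suppose that $y=F(x^\dagger)$ and $\|y-y^\delta\|\le\delta$. The modified Landweber iteration is

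$$x_{n+1}=x_n+F'(x_n)^*\big(y^\delta-F(x_n)\big)+\alpha_n(x_0-x_n),\qquad n\ge0. \tag{1}$$

We write $T=F'(x^\dagger)$ and $e_n=x_n-x^\dagger$, and assume throughout that

$$\|F'(x)\|\le1\quad(x\in X),\qquad \alpha_n>0,\qquad \alpha_{n+1}\ge(1-\alpha_n)\alpha_n. \tag{2}$$

The main theorem uses the tangential cone condition

$$\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|\quad(x,\tilde x\in X),\qquad \eta\le\tfrac14, \tag{3}$$

and the source condition

$$x^\dagger=x_0+(T^*T)^\mu z,\qquad z\ne0,\quad 0<\mu\le\tfrac12. \tag{4}$$

**Remark 2.1.** Some conventions are left implicit in the statements of [3]. The bound $\|F'\|\le1$ is used in the estimates there, and some such scaling is necessary: for $F(x)=2x$ and exact data, (1) at least triples the error in each step. The bound $\alpha_n\le1/8$ for all $n$ is imposed just before [3, Theorem 4.2], and the range of $\mu$ is that of [3, Lemma 4.3]. The stopping index is understood as the first one at which $\alpha_n$ reaches the threshold, as in [3, Theorem 5.4].

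Our only auxiliary tool is the standard interpolation inequality [4],

$$\|(T^*T)^\mu h\|\le\|Th\|^{2\mu}\|h\|^{1-2\mu},\qquad h\in X,\quad 0<\mu\le\tfrac12. \tag{5}$$

For $\|h\|=1$, this is Jensen's inequality $\int\lambda^{2\mu}\,d\nu\le(\int\lambda\,d\nu)^{2\mu}$, where $\nu$ is the spectral measure of $T^*T$ associated with $h$.

## 3 Rates under Hölder type source conditions

We first show that one step of (1) shrinks any sufficiently large ball around $x^\dagger$ by the factor $\sqrt{1-\alpha_n}$. Fix $n$ with $\alpha_n<1$, and abbreviate

$$\alpha=\alpha_n,\qquad e=e_n,\qquad A=F'(x_n),\qquad r=y^\delta-F(x_n),\qquad t=\|r\|.$$

The iteration then reads

$$e_{n+1}=(1-\alpha)e+g,\qquad g=A^*r+\alpha e_0 .$$

Suppose that $\|e\|\le R$, and put $\varepsilon=\sqrt\alpha\,R/7$. Squaring, and using $(1-\alpha)\|e\|^2\le R^2-49\varepsilon^2$, we get

$$\frac{\|e_{n+1}\|^2}{1-\alpha}-R^2\le-49\varepsilon^2+2(e,g)+\frac{\|g\|^2}{1-\alpha}. \tag{6}$$

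Now let (3) and (4) hold, let $\alpha\le1/8$, and let $R$ be so large that

$$\alpha^{\mu+1/2}\|z\|\le\varepsilon\qquad\text{and}\qquad\tfrac54\delta\le\varepsilon. \tag{7}$$

We apply (3) to the points $x_n$ and $x^\dagger$, in both orders. Since $\|F(x_n)-y\|\le t+\delta$, this gives

$$\|Ae+r\|,\ \|Te+r\|\ \le\ \tfrac14(t+\delta)+\delta\ \le\ \tfrac14t+\varepsilon. \tag{8}$$

In particular, $\|Te\|$ and $\sqrt\alpha\|e\|$ are both at most $\frac54t+7\varepsilon$. The same is then true of any weighted geometric mean of these two numbers. Hence (4), (5) and (7) yield

$$\alpha(e_0,e)\le\alpha^{\mu+1/2}\|z\|\,\|Te\|^{2\mu}\big(\sqrt\alpha\|e\|\big)^{1-2\mu}\le\varepsilon\big(\tfrac54t+7\varepsilon\big). \tag{9}$$

From (8) we also have $(Ae,r)=(Ae+r,r)-t^2\le-\frac34t^2+\varepsilon t$. Moreover, $\alpha\|e_0\|\le\alpha\|z\|\le\varepsilon$, because $\|T\|\le1$ and $\mu\le1/2$. Therefore

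$$(e,g)\le-\tfrac34t^2+\tfrac94\varepsilon t+7\varepsilon^2,\qquad\|g\|\le t+\varepsilon.$$

As $1/(1-\alpha)\le8/7$, the right-hand side of (6) is at most

$$-\tfrac32t^2+\tfrac92\varepsilon t-35\varepsilon^2+\tfrac87(t+\varepsilon)^2=-\tfrac1{14}\big(5t^2-95\,\varepsilon t+474\,\varepsilon^2\big).$$

This is nonpositive, since $95^2=9025<9480=4\cdot5\cdot474$. Under (7), we have thus shown that

$$\|e_n\|\le R\quad\Longrightarrow\quad\|e_{n+1}\|\le\sqrt{1-\alpha_n}\,R. \tag{10}$$

The a-priori estimate and the convergence rate now follow together.

**Theorem 3.1** (cf. Theorems 4.5 and 4.6 in [3])**.** *Let (2), (3) and (4) hold, let $\alpha_n\le1/8$ for all $n$, and set $\alpha_*=2(\delta/\|z\|)^{\frac2{2\mu+1}}$. If $\alpha_k\ge\alpha_*$ for all $k<n$, then*

$$\|x_n-x^\dagger\|\le R_n:=\max\Big\{7\|z\|\alpha_n^\mu,\ \|x_0-x^\dagger\|\sqrt{\alpha_n/\alpha_0}\Big\}. \tag{11}$$

*If $N$ is the first index with $\alpha_N\le\alpha_*$, then*

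$$\|x_N-x^\dagger\|\le2^\mu\max\{7,\alpha_0^{-\mu}\}\;\|z\|^{\frac1{2\mu+1}}\,\delta^{\frac{2\mu}{2\mu+1}}. \tag{12}$$

*Proof.* For $n=0$, (11) is trivial. Suppose that it holds for $n$ and that $\alpha_n\ge\alpha_*$. The radius $R=R_n$ satisfies (7), because

$$\varepsilon\ge\alpha_n^{\mu+1/2}\|z\|\ge2^{\mu+1/2}\delta\ge\tfrac54\delta .$$

So (10) gives $\|e_{n+1}\|\le\sqrt{1-\alpha_n}\,R_n$, which is at most $R_{n+1}$ by (2) and $\mu\le1/2$. This proves (11).

Since $\alpha_N\le\alpha_0$ and $\|e_0\|\le\|z\|$, we have $R_N\le\max\{7,\alpha_0^{-\mu}\}\|z\|\alpha_N^\mu$. Inserting $\alpha_N\le\alpha_*$ gives (12). □

**Example 3.2.** The index $N$ exists whenever $\delta>0$ and $\alpha_n\to0$. The sequence $\alpha_n=1/(n+8)$ is admissible, since $(n+7)(n+9)\le(n+8)^2$. For this choice the constant in (12) is less than $10$, and $N\le\frac12(\|z\|/\delta)^{2/(2\mu+1)}$.

**Remark 3.3.** Estimate (11) contains the bound of [3, Theorem 4.5], including its constant. That bound is

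$$B_n=7\,\delta^{\frac{2\mu-1}{2\mu+1}}\|z\|^{\frac2{2\mu+1}}\sqrt{\alpha_n}.$$

Here we have corrected the power of $\|z\|$, printed there as $1$, so that the bound scales properly and agrees with [3, Theorem 4.6]. If $\|e_0\|\le B_0$, which the induction in [3] needs in order to start, then $R_n\le B_n$ whenever $\alpha_n\ge\alpha_*$. Theorem 3.1 itself needs no starting condition.

**Remark 3.4.** The norm of $z$ need not be known. Take any $\rho>0$, use the threshold $\alpha_*=2(\delta/\rho)^{2/(2\mu+1)}$, and replace $\|z\|$ by $M=\max\{\rho,\|z\|\}$ in $R_n$. Then $\varepsilon\ge\alpha_n^{\mu+1/2}M$ still implies (7), and the same proof gives

$$\|x_N-x^\dagger\|\le2^\mu\max\{7,\alpha_0^{-\mu}\}\,M\,(\delta/\rho)^{\frac{2\mu}{2\mu+1}}.$$

The assumptions on $F$ were used only at $x_n$ and $x^\dagger$. It therefore suffices to impose them on the closed ball of radius $\sup_nR_n$ around $x^\dagger$.

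## 4 Rates for smooth solutions

Inequality (6) also yields the results of [3, Section 3], in which Lipschitz continuity of $F'$ takes the place of the cone condition. The constants are the same as there, and we state explicitly the condition needed to start the induction.

**Theorem 4.1** (cf. Theorems 3.1, 3.3 and 3.5 in [3])**.** *Let (2) hold with $\alpha_n\le1/4$ for all $n$, and let $F'$ be Lipschitz continuous with constant $L$. Suppose that $x^\dagger=x_0+T^*w+v$ with $w\ne0$, and that*

$$C\ge7\|w\|,\qquad 7LC\le1,\qquad\|x_0-x^\dagger\|\le C\sqrt{\alpha_0}.$$

*Set $\alpha_*=\delta/\|w\|+\|v\|^2/\|w\|^2$. If $\alpha_k\ge\alpha_*$ for all $k<n$, then $\|x_n-x^\dagger\|\le C\sqrt{\alpha_n}$. In particular, if $N$ is the first index with $\alpha_N\le\alpha_*$, then*

$$\|x_N-x^\dagger\|\le C\big(\sqrt{\delta/\|w\|}+\|v\|/\|w\|\big).$$

*Proof.* We argue by induction, using (6) with $R=C\sqrt\alpha$, so that $\varepsilon=C\alpha/7\ge\alpha\|w\|$. Put $s=\sqrt\alpha\|v\|$. The condition $\alpha\ge\alpha_*$ implies $\delta/\varepsilon+s^2/\varepsilon^2\le1$. Hence $\delta,s\le\varepsilon$ and $\delta\le2(\varepsilon-s)$, and so $\delta+7s\le7\varepsilon$.

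Both Taylor remainders are bounded by $LR^2/2\le\varepsilon/2$. In place of (8), we therefore have $\|Ae+r\|,\ \|Te+r\|\le\delta+\varepsilon/2$. It follows that

$$\begin{aligned}(e,g)&=(Ae,r)-\alpha(w,Te)-\alpha(v,e)\\&\le-t^2+\tfrac32\varepsilon t+\varepsilon\big(t+\delta+\tfrac12\varepsilon\big)+7\varepsilon s\ \le\ -t^2+\tfrac52\varepsilon t+\tfrac{15}2\varepsilon^2,\end{aligned}$$

and $\|g\|\le t+\alpha\|w\|+\sqrt\alpha\,s\le t+\frac32\varepsilon$. Since $1/(1-\alpha)\le4/3$, the right-hand side of (6) is at most

$$-\tfrac13\big(2t^2-27\,\varepsilon t+93\,\varepsilon^2\big).$$

This is nonpositive, because $27^2=729<744=4\cdot2\cdot93$. Thus $\|e_{n+1}\|^2\le C^2\alpha_n(1-\alpha_n)\le C^2\alpha_{n+1}$. □

## 5 The projected iteration

Let $\mathcal C\subset X$ be closed and convex, with metric projection $\mathcal P_{\mathcal C}$, and consider

$$x_{n+1}=\mathcal P_{\mathcal C}\Big(x_n+F'(x_n)^*\big(y^\delta-F(x_n)\big)+\alpha_n(x_0-x_n)\Big). \tag{13}$$

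We pass to this method by the argument of [3, Section 5].

**Theorem 5.1.** *If $x^\dagger\in\mathcal C$, then Theorem 3.1, Remark 3.4 and Theorem 4.1 hold for (13), under their respective assumptions and with the same constants.*

*Proof.* The projection is nonexpansive [1] and fixes $x^\dagger$. Hence $\|e_{n+1}\|\le\|(1-\alpha)e+g\|$, and (6) remains valid. The definition of $x_{n+1}$ was used nowhere else. □

With $\rho=1$ in Remark 3.4, this gives [3, Theorem 5.4].

## 6 Discussion

Under the assumptions of Theorem 3.1, the optimal Hölder rates follow from the one-step estimate (10). The cone condition enters once, in (8), and interpolation enters once, in (9). The resulting a-priori bound is of order $\alpha_n^\mu$ and does not contain $\delta$. It therefore also applies to exact data, for all $n$.

As in [3], the stopping rule is a-priori and depends on $\mu$. We make no claim about a-posteriori rules, or about optimal rates for $\mu>1/2$.
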